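# Subexponential Approximation of Least Expected Time Paths in Noisy Non-FIFO Networks

Claude

*Autonomous unpublished manuscript*

*In a stochastic, time-varying network, the known procedures for finding an a priori least expected time path may take time exponential in the number $L$ of arcs on a path. This paper shows that noise in the travel times can itself remove the exponential growth, with no first in first out (FIFO) assumption and no smoothness in the time dependence. Three conditions are imposed. The travel times of each arc lie in a range of width $w$; no travel time has probability above $C/w$; and an outcome in which one vehicle overtakes another is at most $\kappa$ times as likely as the outcome with their arrival times exchanged. For fixed $C$ and $\kappa$, a labeling procedure finds a path within a factor $1+\varepsilon$ of the best path of at most $L$ arcs in time $\exp(O((L/\varepsilon)^{1-\beta}\log^2S))$. Here $S$ is the problem size and $\beta=1/(500C\sqrt\kappa)$. The proof rests on a bound, independent of path length, on how often a label can oscillate as the departure time varies. A lower bound of the same form is given. Suppose that every arc takes 1, 2 or 3 time units, each with probability at least a small constant $c$. Under the exponential time hypothesis, the time required to come within a factor 1.2 of the optimum is then $\exp(L^{1-\Theta(c)})$.*

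A route that is fixed before departure must serve for every time at which its intermediate nodes might be reached. When the travel time distributions change through the day, a subpath therefore cannot be summarized by one number. It must be described by a function of the departure time, and many such functions may be mutually nondominated. This is the central difficulty of a priori routing in stochastic, time-varying (STV) networks.

HALL (1986) showed that standard shortest path methods do not find the least expected time (LET) path in such networks. MILLER-HOOKS and MAHMASSANI (2000) gave an exact label-correcting procedure, the expected value (EV) algorithm, which admits cycles and non-FIFO arcs. They noted that the number of labels may grow exponentially, yet found few nondominated labels in their experiments. PRETOLANI (2000) showed that the a priori problem is NP-hard. Further exact procedures were developed by NIELSEN, ANDERSEN, and PRETOLANI (2014), PRAKASH (2018), and YAMÍN, MEDAGLIA, and PRAKASH (2021). These works do not provide a subexponential worst-case bound.

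The usual source of structure is the FIFO property (KAUFMAN and SMITH, 1993). Under its stochastic form, introduced by WELLMAN, FORD, and LARSON (1995), the expected arrival time is monotone in the departure time. Monotone functions have short approximate descriptions (see HALMAN et al., 2009), and approximate dominance is a standard means of thinning sets of labels (HANSEN, 1980; PAPADIMITRIOU and YANNAKAKIS, 2000). Without FIFO, labels are not monotone. Other results on control with a hidden state assume that the process forgets its past (CHATTERJEE et al., 2026). That assumption is also unavailable, because a long delay persists through the rest of a trip.

In this paper, a different source of structure is identified. If overtaking is never free of noise, a label can have only polynomially many well separated oscillations of a given relative size, however many arcs its path contains. The closest earlier result is the variation-diminishing property of totally positive kernels (KARLIN, 1968), which in its simplest form says that such kernels preserve monotonicity. The kernels considered here may violate the defining inequality by a factor $\kappa$ on every arc. It is shown that the effect of these violations on the number of oscillations does not compound along a path.

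The contributions are the oscillation bound, a resulting subexponential approximation scheme under the noise conditions of Section 1.1, and a conditional lower bound. For networks with three travel times, the two complexity bounds determine the saving in the exponent up to a constant factor. To the author's knowledge, this is the first subexponential approximation scheme for a priori LET paths that permits both overtaking and abrupt changes of distribution on every arc at every time step.

The algorithm is presented in Section 1, and its labels are counted in Section 2. The lower bound is established in Section 3. The reason the two bounds have the same form is discussed in Section 4, and conclusions follow in Section 5.

## 1. APPROXIMATE LEAST EXPECTED TIME PATHS

THE NETWORK MODEL and the noise conditions are stated first. The algorithm and its guarantees follow.

### 1.1 Problem Definition and Noise Conditions

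Let $G=(\mathcal V,\mathcal A)$ be a directed graph with $v$ nodes and destination $N$. Time is measured in integer steps, and travel times are positive integers no greater than $\tau_{\max}$. Let $K_e(t,y)$ be the probability that a vehicle entering arc $e$ at time $t$ leaves it at time $y$. These rational probabilities are listed for the peak period $0\le t\le I$, after which the travel time distributions are stationary. Travel times are independent across arcs and departure times, and waiting is not allowed.

Paths may contain cycles. For a given origin and departure time, OPT denotes the least expected travel time over paths to $N$ with at most $L$ arcs. The choice $L=I+v$ imposes no restriction: after $I$ arcs the network is stationary, and the rest of an optimal path can be taken to be simple. The departure time is taken to be 0. Other departure times are handled by shifting the clock and repeating the computation.

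The network is called *$(C,\kappa)$-noisy*, where $C,\kappa\ge1$, if there is an integer $w\ge1$ such that every arc $e$ satisfies the following conditions.

**(N1)** All possible travel times on $e$ lie in $[a_e,a_e+w]$, for an integer $a_e\ge1$.

**(N2)** $K_e(t,y)\le C/w$ for all $t$ and $y$.

**(N3)** For all departure times $s<t$ and arrival times $x<y$,
$$K_e(s,y)K_e(t,x)\le\kappa\,K_e(s,x)K_e(t,y).$$

The left side of (N3) is the probability of an outcome in which the later vehicle overtakes the earlier one. The product on the right is the probability of the same two arrivals in FIFO order. Two examples indicate the scope of the conditions.

1. Suppose that each arc has a fixed set of at most $w+1$ consecutive travel times, each of probability at least $c$ at every departure time. Then $C=w$ and $\kappa=c^{-2}$ suffice. Any network satisfying (N1) takes this form once its distributions are mixed with a small amount of uniform noise.

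2. Suppose that $K_e(t,y)$ is within a factor $\rho$ of $g_e(y-d_e(t))$, where $g_e$ is log-concave with interval support and $d_e$ is nondecreasing. Then (N3) holds with $\kappa=\rho^4$. In particular, consider discretized densities that are uniformly bounded above and below on fixed ranges of comparable widths. The constants $C$ and $\kappa$ then remain bounded as the time grid is refined.

The *problem size* $S$ is the sum of the input length, $L$, $\tau_{\max}$, $w$ and $1/\varepsilon$, where $0<\varepsilon\le1$ is the desired accuracy. In Sections 1 and 2, constants implied by $O(\cdot)$ depend only on $C$ and $\kappa$.

### 1.2 Solution Approach

Let $f$ be a nondecreasing function of the arrival time, with values in $[0,1]$, that is constant from some time $H$ onward. Its table of values is counted in the input length. The *label* of a path is the function $V$ for which $V(t)$ is the expected value of $f$ at the destination when the path is entered at time $t$. The empty path has label $f$. Placing arc $e$ in front of a path changes its label $V$ to
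$$(K_eV)(t)=\sum_yK_e(t,y)V(y).\tag{1}$$
Only the components $t<H$ need to be stored.

Labels are built backward from the destination, as in the EV algorithm. A label is discarded if another is nearly as good at every departure time. Because each such comparison introduces an error, comparisons are made only at *checkpoints*, placed every $B$ arcs. The procedure is referred to as the checkpoint expected value (CEV) algorithm. Its parameters are
$$\beta=\frac1{500C\sqrt\kappa},\qquad B=\left\lceil(L/\varepsilon)^{1-\beta}\right\rceil,\qquad\eta=\frac1{\lceil(L/\varepsilon)^\beta\rceil}.$$

### 1.3 The CEV Algorithm

Let $\chi_j(i)$ be a list of labels of paths with $j$ arcs from node $i$ to $N$.

**Step 0. Initialization.** Set $\chi_0(N)=\{f\}$ and $\chi_0(i)=\varnothing$ for $i\ne N$. Set $j=1$.

**Step 1. Extend the Labels.** For each arc $e=(i,i')$ and each $V\in\chi_{j-1}(i')$, place $K_eV$ in $\chi_j(i)$, with pointers to $e$ and $V$.

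**Step 2. Compare Labels at a Checkpoint.** If $B$ divides $j$, scan each list $\chi_j(i)$ in any order. Discard $V$ if a label $W$ already retained in this scan satisfies $W(t)\le V(t)+\eta$ for all $t$. Otherwise, retain $V$.

**Step 3. Continue or Stop.** If $j<L$, increase $j$ by one and go to Step 1. Otherwise, for each origin $i$, return a path with the least $V(0)$ in $\chi_0(i)\cup\dots\cup\chi_L(i)$.

PROPOSITION 1. *In any STV network, the path returned for each origin minimizes the expected value of $f$, over paths of at most $L$ arcs, to within an additive error $\varepsilon$.*

*Proof.* The operation (1) preserves inequalities and commutes with the addition of constants. By induction on $j$, for every path of $j$ arcs from $i$ with label $V$, the list $\chi_j(i)$ therefore contains a label $W\le V+\lfloor j/B\rfloor\eta$. Finally, $L\eta/B\le\varepsilon$. □

PROPOSITION 2. *In a $(C,\kappa)$-noisy network, the CEV algorithm runs in time*
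$$\exp\!\big(O((L/\varepsilon)^{1-\beta}\log^2S)\big).\tag{2}$$

*Proof.* Round $w$ up to a power of two, replacing $C$ by $2C$. Any two labels retained in one scan differ by more than $\eta$ at some time. By Proposition 5 of Section 2, their number is at most $\exp(O(\eta^{-(p+3)}\log^2S))$, with $p=420C\sqrt\kappa$. Because $\beta(p+4)\le1$, this is of the form (2).

Between checkpoints, the largest list grows by a factor of at most $|\mathcal A|^B$, which is also of the form (2). The work is polynomial in the list sizes and in $S$, since every label component is a rational number of polynomial length. □

Taking $f$ to be the indicator of late arrival gives an additive approximation of the best on-time probability. For expected travel time, the error can be made relative.

PROPOSITION 3. *In a $(C,\kappa)$-noisy network, paths of expected travel time at most $(1+\varepsilon)\mathrm{OPT}$ can be found, for all origins and departure times, within the time bound* (2).

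*Proof.* Add an independent uniform variable on $(0,1)$ to the travel time of arc $e$. By (N2), the sum has density at most $C/w$ on $[a_e,\infty)$, so its mean is at least $a_e+w/(2C)$. At every departure time, the mean travel time is thus at least
$$a_e-\frac12+\frac{w}{2C}\ge\frac{a_e+w}{2C}.$$
For a path with travel time $T$, put $R=\sum_e(a_e+w)$, summed along the path. Then $T\le R$ and $\mathrm E[T]\ge R/(2C)$. If $R>H$, then $\min(T,H)\ge TH/R$, and hence
$$\mathrm E[\min(T,H)]\ge H/(2C).\tag{3}$$

Run the algorithm with accuracy $\varepsilon/(8C)$ and $f(t)=\min(t,H)/H$, for each power of two $H\le8CL\tau_{\max}$. For an origin other than $N$ with finite OPT, one of these values satisfies $4C\,\mathrm{OPT}<H\le8C\,\mathrm{OPT}$. By Proposition 1, the path returned in that run has
$$\mathrm E[\min(T,H)]\le(1+\varepsilon)\mathrm{OPT}<H/(2C).$$
By (3), this path has $R\le H$, so the left side equals $\mathrm E[T]$. It remains to evaluate the returned paths exactly and keep the best. Repetition over the departure times adds a polynomial factor. □

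## 2. UPPER BOUND ON THE NUMBER OF LABELS

THROUGHOUT THIS SECTION, the network is $(C,\kappa)$-noisy and $w$ is a power of two. The intervals $[bw,(b+1)w)$, for integer $b$, are called *blocks*, and $b(t)=\lfloor t/w\rfloor$. Put $p=210C\sqrt\kappa$.

Hilbert's inequality (HARDY, LITTLEWOOD, and PÓLYA, 1952) states that
$$\Big|\sum_{i\ne j}\frac{x_iy_j}{j-i}\Big|\le\pi\|x\|\,\|y\|$$
for real sequences, with Euclidean norms. For a $k\times k$ array $M$, define the subadditive quantity
$$\Phi(M)=\frac1{\pi k}\Big|\sum_{i\ne j}\frac{M_{ij}}{j-i}\Big|.$$
Suppose that $M_{ij}=\langle u_i,v_j\rangle$ for all $i\ne j$. Hilbert's inequality in each coordinate, followed by the Cauchy–Schwarz inequality, gives
$$\Phi(M)\le\max_i\|u_i\|\cdot\max_j\|v_j\|.\tag{4}$$
For the triangular array $M_{ij}=\mathbf 1[i<j]$, direct summation gives
$$\Phi(M)=\frac1\pi\Big(\frac12+\dots+\frac1k\Big)\ge\frac{\ln k-1}{\pi}.\tag{5}$$
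This obstruction to factoring a triangular array is classical (see KWAPIEŃ and PEŁCZYŃSKI, 1970). In the next proof, a factorization is constructed from the oscillations of a label, by means of a variant of Doob's $h$-transform.

PROPOSITION 4. *Let $V$ be the label of a path of any length, and let $0<\Delta\le1$. Suppose that, for some level $\theta$ and times $s_1,t_1,\dots,s_k,t_k$,*
$$V(s_i)\ge\theta+\Delta,\qquad V(t_i)\le\theta-\Delta\qquad(1\le i\le k).$$
*Suppose also that $\max\{b(s_i),b(t_i)\}<\min\{b(s_{i+1}),b(t_{i+1})\}$ for $i<k$. Then $k\le(\mathrm e/\Delta)^p$.*

*Proof.* Number the nodes along the path $0,\dots,\ell$. Let $V_n$ be the label of the subpath from node $n$, so that $V_0=V$ and $V_n=K_{n+1}V_{n+1}$. From the time at node $n$, subtract the sum of the $a_e$ over the preceding arcs. Every move from $s$ to $y$ then has $0\le y-s\le w$. Put $D=\ln(1/\Delta)$.

*(a) Two families of walks.* Call $s$ *high* at node $n$ if $V_n(s)>\theta$, and *low* if $V_n(s)<\theta$. With $(\cdot)^+$ and $(\cdot)^-$ denoting positive and negative parts, let
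$$A_n^\pm(s)=\sum_yK_{n+1}(s,y)\,(V_{n+1}(y)-\theta)^\pm.$$
Thus $V_n(s)-\theta=A_n^+(s)-A_n^-(s)$. For a high or low time, let $\alpha_n(s)\in[0,1)$ be the smaller of $A_n^\pm(s)$ divided by the larger.

The *high walk* $X^i$ starts at $s_i$. It moves from $s$ at node $n$ to $y$ at node $n+1$ with probability $K_{n+1}(s,y)\,r$, where
$$r=(V_{n+1}(y)-\theta)^+/A_n^+(s).$$
It visits only high times. The *low walk* $Y^j$ starts at $t_j$ and is defined with negative parts. It visits only low times. All walks are independent. Each estimate below for a high walk holds equally for a low walk.

Let $r_n$ be the factor $r$ of the move into node $n$. Then
$$\frac{V_{n+1}(X_{n+1})-\theta}{V_n(X_n)-\theta}=\frac{r_{n+1}}{1-\alpha_n(X_n)}.$$
The product of these ratios is at most $1/\Delta$. Taking logarithms and expectations,
$$\sum_n\mathrm E[\ln r_{n+1}]+\sum_n\mathrm E[\alpha_n(X_n)]\le D.$$
Given $X_n=s$, the expectation of $\ln r_{n+1}$ equals $\sum_yK_{n+1}(s,y)(r\ln r-r+1)$. The expression in parentheses is nonnegative, and it is at least $\frac12r\ln r$ when $r>8$.

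Call the walk *exposed* at node $n$ if $n=0$ or $r_n>8$, and denote this event by $\mathcal E_n$. Since $\ln8>2$, it follows that
$$\sum_n\mathrm E[\alpha_n(X_n)]\le D,\qquad\sum_{n\ge1}\mathrm E\big[\mathbf 1_{\mathcal E_n}\ln r_n\big]\le2D,\qquad\sum_n\Pr\{\mathcal E_n\}\le1+D.\tag{6}$$
Furthermore, by (N2), for $n\ge1$ and $\rho>0$,
$$\Pr\{X_n=y,\ r_n\le\rho\}\le\rho C/w.\tag{7}$$

*(b) Crossings.* For $s$ high and $t$ low at node $n$, let
$$\psi_n(s,t)=\mathbf 1[s<t]-\Pr\{X_{n+1}<Y_{n+1}\mid X_n=s,\ Y_n=t\}.$$
A high walk and a low walk never coincide, so $|\psi_n(s,t)|$ is the probability that they change order on this arc. It vanishes unless $|s-t|<w$.

For each pair of moves $s\to y$, $t\to x$ that changes the order, (N3) gives $K_{n+1}(s,y)K_{n+1}(t,x)\le\kappa K_{n+1}(s,x)K_{n+1}(t,y)$. Multiplying by the two factors $r$ and summing,
$$|\psi_n(s,t)|\le\kappa\,\frac{A_n^-(s)A_n^+(t)}{A_n^+(s)A_n^-(t)}=\kappa\,\alpha_n(s)\alpha_n(t).$$
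Because also $|\psi_n|\le1$, one can write
$$\psi_n(s,t)=\sqrt{\alpha_n(s)}\;G_n(s,t)\,\sqrt{\alpha_n(t)},$$
where $|G_n(s,t)|\le\sqrt\kappa$ and $G_n$ has at most $2w$ nonzero entries in each row and column. Its rows and columns have norm at most $\sqrt{2w\kappa}$, and its operator norm is at most $2w\sqrt\kappa$.

The final label $V_\ell$ is nondecreasing, so $X^i_\ell>Y^j_\ell$ with probability one. For $i\ne j$, initially $X^i_0<Y^j_0$ if and only if $i<j$. Hence, by telescoping,
$$\mathbf 1[i<j]=\sum_{n=0}^{\ell-1}\mathrm E[\psi_n(X^i_n,Y^j_n)]\qquad(i\ne j).\tag{8}$$
The right side is now divided according to which walks are exposed at node $n$, and $\Phi$ is bounded for each part.

*(c) Neither walk is exposed.* Define
$$u_i(n,s)=\Pr\{X^i_n=s,\text{ not exposed}\}\sqrt{\alpha_n(s)},$$
and define $v_j(n,t)$ in the same way from $Y^j$. By (6) and (7), both squared norms are at most $8CD/w$. This part of (8) is $\langle u_i,Gv_j\rangle$, where $G$ is the direct sum of the $G_n$. By (4), its value of $\Phi$ is at most $16C\sqrt\kappa\,D$.

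*(d) Exactly one walk is exposed.* Suppose it is the high walk. Keep $v_j$, and put
$$u_i(n,t)=\sum_s\Pr\{X^i_n=s,\text{ exposed}\}\sqrt{\alpha_n(s)}\,G_n(s,t).$$
The bound on the rows of $G_n$ gives
$$\|u_i\|^2\le2w\kappa\sum_n\Pr\{\mathcal E_n\}^2\le2w\kappa(1+D).$$
Thus $\Phi\le4\sqrt{C\kappa}\,(1+D)$ for this part. The same bound holds when only the low walk is exposed.

*(e) Both walks are exposed.* This part is the sum over $n$ of the expectation of
$$\mathbf 1[X_n^i<Y_n^j]-\mathbf 1[X^i_{n+1}<Y^j_{n+1}]$$
on the event that both walks are exposed at node $n$. Substitute the identity
$$\mathbf 1[x<y]=\mathbf 1[b(x)<b(y)]+\sum_J\mathbf 1[x\in J^-]\,\mathbf 1[y\in J^+].$$
Here $J$ ranges over the dyadic intervals of lengths $2,4,\dots,w$, and $J^-$ and $J^+$ are the left and right halves of $J$.

Consider first the block terms. On one arc, a walk goes from a block $b$ to $b$ or $b+1$. The difference of the two block indicators vanishes unless the walks start in equal or adjacent blocks. As a matrix indexed by these block moves, it has entries in $\{0,\pm1\}$, with at most six nonzero entries in each row and column. Its operator norm is therefore at most 6. The vector listing, for every $n$, the probabilities of being exposed and making each block move has squared norm at most $1+D$. The block terms thus have $\Phi\le6(1+D)$.

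The dyadic terms require the following estimate. Let $\mathcal F$ be any event determined by a walk $X$, and let $n\ge1$. Then, summing over all dyadic intervals of length at most $w$,
$$\sum_J\Pr\{\mathcal F,\ X_n\in J\}^2\le2\,\mathrm E\Big[\mathbf 1_{\mathcal F}\Big(6+\log_2C+\tfrac32\mathbf 1_{\mathcal E_n}\ln r_n\Big)\Big].\tag{9}$$
To see this, express each square as a probability for $X$ and an independent copy $X'$. By symmetry, at the cost of a factor 2, one may require $r'_n\le r_n$. Applying (7) to the copy bounds the left side of (9) by
$$2\,\mathrm E\Big[\mathbf 1_{\mathcal F}\sum_{q\ge0}\min(1,Cr_n2^{-q})\Big].$$
The inner sum is at most $3+\max(0,\log_2(Cr_n))$, which proves (9).

There are two sums of dyadic terms, one involving positions at node $n$ and one involving positions at node $n+1$. In the first, the term $n=0$ vanishes for $i\ne j$, because $s_i$ and $t_j$ lie in different blocks. By independence, each sum is an inner product. The coordinates for the high walk are $\Pr\{\mathcal E_n,\ X^i_{n'}\in J^-\}$, where $n'=n$ or $n'=n+1$, and always $n'\ge1$. Those for the low walk use $J^+$. By (9) with $\mathcal F=\mathcal E_n$, and by (6), every such vector has squared norm at most
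$$2(6+\log_2C)(1+D)+6D\le18C(1+D).$$
The two sums together have $\Phi\le36C(1+D)$.

*(f) Conclusion.* Adding the bounds and using (5) and (8),
$$\frac{\ln k-1}{\pi}\le(16+8+6+36)\,C\sqrt\kappa\,(1+D).$$
Therefore $\ln k\le210C\sqrt\kappa\,(1+D)=p\ln(\mathrm e/\Delta)$. □

Proposition 4 does not restrict oscillation inside a single block. Such blocks are described below by Maurey's sampling argument (PISIER, 1981).

PROPOSITION 5. *Let $0<\eta\le1$. Any set of labels of nonempty paths, every two of which differ by more than $\eta$ at some time, has at most*
$$\exp\!\big(O(\eta^{-(p+3)}\log^2(H+w+|\mathcal A|+1/\eta))\big)$$
*members.*

*Proof.* Put $\Delta=\eta/8$, and let $V=K_eV'$ be a label with first arc $e$. Scan the blocks that meet $[0,H)$ from left to right, collecting them into runs. A run is closed at the first block that makes the maximum of $V$ over the run exceed its minimum by more than $3\Delta$. The final run may remain open.

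Each closed run contains times $s$ and $t$ with $V(s)\ge\theta+\Delta$ and $V(t)\le\theta-\Delta$, for some positive multiple $\theta\le1$ of $\Delta$. By Proposition 4, applied to each such level, there are at most $\Delta^{-1}(\mathrm e/\Delta)^p$ closed runs. On each run, apart from its closing block, $V$ is within $4\Delta$ of a single multiple of $\Delta$.

Consider a closing block. The arrival times on $e$ from this block lie in an interval of $2w$ integers. Choose $y$ uniformly in that interval, and then choose a bit $\xi$ with mean $V'(y)$. For every $t$ in the block, the variable $2wK_e(t,y)\xi$ has mean $V(t)$ and lies in $[0,2C]$.

Take $q=\lceil2C^2\Delta^{-2}\ln(4w)\rceil$ independent pairs $(y,\xi)$. By the inequality of HOEFFDING (1963), the sample mean for a given $t$ errs by more than $\Delta$ with probability at most
$$2\exp(-q\Delta^2/(2C^2))\le1/(2w).$$
Some sample is therefore accurate to within $\Delta$ throughout the block.

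It follows that $V$ is determined to within $4\Delta$ by the arc $e$, the run boundaries, one multiple of $\Delta$ per run, and one of at most $(4w)^q$ samples per closed run. Two labels with the same description differ by at most $8\Delta=\eta$. Counting the descriptions gives the stated bound. □

## 3. LOWER BOUND ON COMPUTATIONAL EFFORT

A NETWORK IS called *$c$-ternary* if every arc, at every departure time, takes 1, 2 or 3 time units, each with probability at least $c$. Such a network is $(2,c^{-2})$-noisy, so Proposition 3 applies with $\beta=c/1000$. This section shows that a saving of order $c$ in the exponent is the most that can be expected.

Two published results are used. The exponential time hypothesis (ETH) implies that satisfiability of 3-CNF formulas with $M$ clauses cannot be decided in time $2^{o(M)}$ (IMPAGLIAZZO, PATURI, and ZANE, 2001). By the quasilinear PCP theorem of DINUR (2007), such a formula can be transformed in polynomial time into one with $m\le M(\log M)^{O(1)}$ clauses. The new formula is satisfiable if the original is. Otherwise, every assignment violates at least $\gamma m$ clauses, for an absolute constant $\gamma>0$. By repeating clauses and halving $\gamma$, one may assume that $m=2^h$.

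The idea of testing a fixed plan against a randomly chosen clause follows PAPADIMITRIOU and TSITSIKLIS (1987). The additional task here is to read the result of the test from a single noisy clock.

### 3.1 An Idealized Process

A token starts at 0 and moves on the integers. Before each step, a set of *sites* containing all its possible positions is specified. Let $0\le c'\le1/2$. Three kinds of step are used.

- *Shift.* Each site moves deterministically by $-1$, 0 or 1. Sites may merge but may not change order.
- *Split.* The sites are at least four units apart, and the token moves by $\pm1$ with equal probabilities.
- *Swap.* Disjoint pairs of adjacent sites are designated. A token in a pair moves to the other site with probability $1-c'$ and otherwise stays. Other sites do not move.

A nondecreasing map $\phi$ of the sites with $|\phi(z)-z|\le2m$ can be carried out by $2m$ shifts, each moving every site toward its target. Indeed, the position after $n$ shifts is the median of $z-n$, $\phi(z)$ and $z+n$, so sites with different targets remain strictly ordered. This operation is called a *relocation*.

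A *round* starts with the token at a multiple of $2m$. Its steps are periodic with period $2m$ and are described for one period.

1. *Select a clause.* Repeat $h$ times: relocate the current sites, in order, to $1,5,9,\dots$, and split. The token is now uniform on the sites $2i$, $0\le i<m$.
2. *Test it.* For each variable, the planner chooses one of two shifts, corresponding to its truth values. The shift moves $2i$ to $2i+1$ if that value satisfies clause $i$, and fixes all other sites.
3. *Collect the result.* Repeat $h$ times: swap the pairs $(4i+1,4i+2)$ of current sites, and relocate each $z$ to $\lfloor z/2\rfloor$. Only the sites 0 and 1 remain.
4. *Record it.* Relocate 0 to 0 and 1 to $2m$. The second outcome is a *success*.

A round has $O(m\log m)$ steps. During collection, write the position as $2i+\xi$, where $\xi$ is a bit. One repetition replaces $i$ by $\lfloor i/2\rfloor$, and the new bit equals 1 with probability
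$$(1-c')\xi+c'\,\mathbf 1[i\text{ is odd}].$$
Since $i$ is uniform, each repetition multiplies $\mathrm E[\xi]-\frac12$ by $1-c'$. If the planner's assignment satisfies a fraction $\varphi$ of the clauses, the success probability is therefore
$$\tfrac12+\sigma(\varphi-\tfrac12),\qquad\text{where }\sigma=(1-c')^h\ge m^{-2c'}.\tag{10}$$

Perform $R=\lceil100/(\gamma\sigma)^2\rceil$ rounds, and let $\ell$ be their total number of steps. The planner may use different assignments in different rounds, but fixes all choices in advance. By periodicity, the successes are independent.

Finish with $100\ell$ shifts. These move the token upward if it has recorded at least $R(1+\sigma-\gamma\sigma)/2$ successes, and downward otherwise. The number of successes has variance at most $R/4$, so (10) and Chebyshev's inequality give two conclusions.

- If the formula is satisfiable, some plan ends at a position at least $100\ell$ with probability at least 0.99.
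- Otherwise, every plan ends at a position at most $-99\ell$ with probability at least 0.99.

### 3.2 Realization by Noisy Arcs

PROPOSITION 6. *There are absolute constants $c_0,b_0>0$ such that the following holds for every rational $c\in(0,c_0]$. In $c$-ternary networks, it is NP-hard to find a path of expected time at most $1.2\,\mathrm{OPT}$. Under ETH, this cannot be done in time $\exp(O(L^{1-b_0c}))$. Both statements hold for acyclic networks with in- and out-degree at most two, $O(L)$ nodes, and input length polynomial in $L$.*

*Proof.* Let $\lambda$ be an odd integer of order $\log m$, specified below. Each idealized step is replaced by a chain of $4\lambda$ arcs, called a *phase*. A choice between two shifts becomes a choice between two parallel chains. Every path from the origin to the destination has $L=404\lambda\ell$ arcs. The *position* of a vehicle at time $t$ after $n$ arcs is $2n-t$. Travel times 1, 2 and 3 change it by $1$, $0$ and $-1$.

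*(a) The arcs.* Each intended move $z\to z'$ of the step is given a *track*. The track rests at $\lambda z$ for $2\lambda$ arcs and then moves by $z'-z$ on every second arc, ending at $\lambda z'$. A split has two diverging tracks, and a swapped pair has two crossing tracks. Each of these pairs forms a *group*. All other tracks are grouped by their end points. Tracks in different groups are always at least $\lambda$ apart.

On each arc, the vehicle selects a track nearest to its position, with ties broken uniformly. With probability $3c$ a *fault* occurs, and the change of position is uniform on $\{-1,0,1\}$. Otherwise, the vehicle moves one unit toward the track's next position, or stays if it is already there.

This rule specifies a $c$-ternary distribution for each arc and each departure time up to $3L$. It describes the travel times and gives the driver no additional choice. Later times are never reached and receive the uniform distribution.

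*(b) Distance from the tracks.* Let $F_n$ indicate a fault on the $n$th arc. Let $o_n$ be 1 for even $n$ and 0 for odd $n$; tracks move only when $o_n=1$. Put $q_0=0$ and
$$q_n=\max(0,\ q_{n-1}+o_n-1+2F_n).$$
By induction, after $n$ arcs the vehicle is within $q_n$ of the track it last selected. It can then change tracks only to one within $2q_n$ of that track.

Suppose that $q_n\ge x>0$. For some $u$, the last $u$ arcs contain $j$ faults with $2j-\lfloor u/2\rfloor\ge x$. Hence $j\ge x/2$ and $u\le4j$. For small $c$, a union bound gives
$$\Pr\{q_n\ge x\}\le\sum_{j\ge\lceil x/2\rceil}2^{4j}(3c)^j\le192\,c\,2^{-x/2}.\tag{11}$$

*(c) A reference vehicle.* Consider a second vehicle that is placed, at the start of each phase, exactly at the end point of its last selected track. It selects only among the tracks of the group starting there. Its sites form a Markov chain, and it executes shifts exactly. By reflection symmetry, its splits are fair, and its swaps fail with the same probability $c'$ from either side.

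A swap can fail only if this vehicle changes tracks. Because $\lambda$ is odd, the distance between the two crossing tracks is never zero. It takes each value below $\lambda$ at most four times. The bound in (b) applies to the reference vehicle as well, so (11) gives
$$c'\le192c\Big(4\lambda\,2^{-\lambda/4}+4\sum_{x\ge1}2^{-x/4}\Big)\le b_1c,$$
where $b_1$ is an absolute constant. Choose $c_0$ small enough that $c'\le1/2$. The reference vehicle then follows the process of Section 3.1 exactly. The number $c'$, and hence $R$ and the final threshold, can be computed in polynomial time.

*(d) Coupling.* Give both vehicles the same faults, random moves and tie-breaking choices. Suppose that $q_n<\lambda/2$ throughout, and that $q_n$ vanishes at some time during the resting part of every phase. The real vehicle then begins each phase nearest to the reference vehicle's site. The two coincide when $q_n$ vanishes, and they remain together for the rest of the phase, since no track of another group can be nearest.

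If a resting part starts with $q_n<\lambda/2$ and $q_n$ does not vanish in it, that part contains more than $\lambda/4$ faults. For small $c$, this has probability at most $2^{2\lambda}(3c)^{\lambda/4}\le2^{-\lambda/4}$. By (11), the supposition therefore fails with probability $O(\lambda\ell\,2^{-\lambda/4})$.

Since $\sigma\ge1/m$, the number $\ell$ is bounded by a fixed polynomial in $m$, whatever the value of $\lambda$. Some odd $\lambda=O(\log m)$ thus makes the failure probability at most 0.01.

*(e) The gap.* The travel time is $2L=808\lambda\ell$ minus the final position, and the final position always lies in $[-L,L]$. For a satisfiable formula, some path has final position at least $98\lambda\ell$ with probability at least 0.98. For an unsatisfiable formula, every path has final position at most $-98\lambda\ell$ with probability at least 0.98. Since $0.98\cdot98-0.02\cdot404>87$, the two cases give, respectively,
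$$\mathrm{OPT}\le721\lambda\ell\qquad\text{and}\qquad\mathrm{OPT}\ge895\lambda\ell.$$
The ratio exceeds 1.2, and the expected time of a given path can be computed exactly in polynomial time. This proves NP-hardness.

Finally, (10) gives $L=O(m^{1+4b_1c}\log^2m)$. Take $b_0=5b_1$ and $c_0<1/b_0$. Then
$$L^{1-b_0c}=O(m^{1-b_1c}\log^2m)=o(M),$$
so the stated running time would contradict ETH. □

## 4. DISCUSSION OF RATIONALE FOR THE TWO BOUNDS

BOTH BOUNDS ARISE from the cost of sorting. Suppose that favorable and unfavorable departure times alternate $k$ times. At the destination, every favorable arrival precedes every unfavorable one, so the path must separate the two interleaved families. The collection stage of Section 3.1 does so with $\log_2k$ layers of overtaking. Hilbert's inequality shows, in effect, that this order of magnitude is necessary. A logarithmic cost for separating interleaved sets also appears in the deterministic rearrangement lemma of BRESSAN (2003).

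Under (N3), overtaking mixes the two families. In a $c$-ternary network, each layer removes a fraction of order $c$ of the difference between them, leaving an amplitude of about $k^{-\Theta(c)}$. Section 2 uses this loss to conclude that labels have short descriptions. Section 3 recovers the weakened signal with $m^{O(c)}$ repetitions. The same exponent thus governs the algorithm and the obstruction.

## 5. CONCLUSIONS AND DISCUSSION

A PRIORI LET PATHS can be approximated to any fixed accuracy in time subexponential in the path length in every $(C,\kappa)$-noisy network of polynomial size, for fixed $C$ and $\kappa$. Cycles, overtaking and abrupt changes of distribution are all permitted. For $c$-ternary networks of size polynomial in $L$, with $c$ a small constant, Propositions 3 and 6 place the complexity of a factor 1.2 approximation at $\exp(L^{1-\Theta(c)})$ under ETH. Letting $c$ decrease shows that, under ETH, no fixed saving in the exponent is possible for unrestricted networks.

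Proposition 5 also gives a rigorous counterpart to the observation of Miller-Hooks and Mahmassani (2000) that few labels are nondominated. At a tolerance equal to any fixed fraction of the range of the objective, quasipolynomially many labels represent all paths from a node of a noisy network. This does not directly explain their experiments, because randomly generated supports need not satisfy (N3).

Two limitations remain. The constant in $\beta$ has not been optimized, and (2) is a complexity bound that gives no useful estimate at practical network sizes. In addition, distributions with unbounded tails are not covered. Extending Proposition 4 to such distributions, with (N3) holding only in an average sense, is left open.
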